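\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lnat}{L$^{\natural}$}
\newcommand{\aL}{\alpha^{*}_{\rm L}}
\newcommand{\pL}{\psi_{\rm L}}

\begin{document}

\title{The Optimal Constant in the Shapley--Folkman-type\\
Theorem for Integrally Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Murota and Tamura showed that every point in the convex hull of a Minkowski sum
of $m$ integrally convex sets in $\ZZ^n$ is within $\ell_\infty$-distance
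$(1-1/n)\min(n,m)$ of the sum. This paper shows that the best possible bound is
exactly $(1-n^{-1/m})m$ when $n=q^m$ for an integer $q\ge2$ with $e^q\ge mq$,
and determines it up to a factor $1+o(1)$ throughout the range $n/m\to\infty$.
Moreover, the given point is a convex combination of points of the sum that lie
within asymptotically the same distance. The asymptotically optimal bound is
also found for \Lnat-convex sets.
\end{abstract}

\tableofcontents

\section{Introduction}

A Minkowski sum of many sets is nearly convex, and the Shapley--Folkman theorem
is the basic tool for making this precise; see Starr \cite{Sta69} and the survey
\cite{FMMZ18}. We write $\overline S$ for the convex hull of $S\subseteq\RR^n$,
and $\dist(x,S)=\inf_{z\in S}\|x-z\|_\infty$. Throughout the paper, $n$ is the
dimension, $m$ is the number of summands, and
\[
k=\min(n,m),\qquad L=\ln(n/k).
\]
We use the theorem in the following form \cite[Lemma 2.3]{FMMZ18}.

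\begin{theorem}[Shapley--Folkman]\label{THsf}
Let $S_1,\dots,S_m\subseteq\RR^n$ and $x\in\overline{S_1+\dots+S_m}$. Then
$x\in\sum_{i\in I}\overline{S_i}+\sum_{i\notin I}S_i$ for some set $I$ of $k$
indices.
\end{theorem}

Murota and Tamura derived from it a bound for integrally convex sets, a class
that contains the principal kinds of sets studied in discrete convex analysis
\cite{Mur03}. Their main result \cite[Theorem 3.1]{MT} reads as follows.

\begin{theorem}[Murota--Tamura]\label{THmt}
Let $n\ge2$ and let $W$ be the Minkowski sum of $m$ integrally convex subsets of
$\ZZ^n$. Every $x\in\overline W$ satisfies
$\dist(x,W)\le\alpha(n,m):=(1-1/n)k$. In particular, $\dist(x,W)\le k-1$ if $x$
is integral.
\end{theorem}

They also proved the bound $\beta(n,m):=\frac12\sqrt{nk}$, which holds even in
the Euclidean norm, and showed that $m$ can be replaced by $\lceil m/2\rceil$
for \Lnat-convex summands.

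Our aim is to find the best bound in Theorem~\ref{THmt}. Let $\alpha^*(n,m)$ be
the supremum of $\dist(x,W)$ over all sums $W$ of $m$ integrally convex subsets
of $\ZZ^n$ and all $x\in\overline W$. Results on vector balancing
\cite{AB,RS26,Spe85} improve the order of magnitude in Theorem~\ref{THmt}; for
instance, they give $\alpha^*(n,m)=O(\sqrt n)$. They do not identify the value
of $\alpha^*$ or its leading term (see Remark~\ref{RMcompare}). We prove that
\[
\alpha^*(q^m,m)=\Bigl(1-\frac1q\Bigr)m
\qquad(q\in\ZZ,\ q\ge2,\ e^q\ge mq),
\]
and that, for an explicit function $\psi$ and uniformly for $L\ge2$,
\[
\alpha^*(n,m)=\Bigl(1+O\Bigl(\frac{\ln L}{L}\Bigr)\Bigr)\,m\,\psi(L/m).
\]
When $n/m$ stays bounded, our upper and lower bounds agree only up to a constant
factor.

Section~\ref{SCprelim} collects definitions and probability estimates. The
results are stated in Section~\ref{SCresult} and proved in
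Section~\ref{SCproof}.

\section{Preliminaries}\label{SCprelim}

\subsection{Discrete convex sets}

For $y\in\RR^n$ let
${\rm N}(y)=\{z\in\ZZ^n\mid\lfloor y\rfloor\le z\le\lceil y\rceil\}$, where
rounding is componentwise. A nonempty set $S\subseteq\ZZ^n$ is
\emph{integrally convex} if
\begin{equation}\label{ic}
y\in\overline{S\cap{\rm N}(y)}\qquad\text{for all }y\in\overline S .
\end{equation}
All nonempty subsets of $\{0,1\}^n$ have this property.

A nonempty set $S\subseteq\ZZ^n$ is \emph{\Lnat-convex} if it contains
$\lceil(y+z)/2\rceil$ and $\lfloor(y+z)/2\rfloor$ whenever $y,z\in S$. A chain
in $\{0,1\}^n$ is an example. An \Lnat-convex set is the set of integer
solutions of a system $a_j\le z_j\le b_j$, $z_j-z_l\le c_{jl}$ whose constants
are integers or infinite \cite[Section 5.5]{Mur03}. Such a system is preserved
when $t\mapsto\lfloor t+\omega\rfloor$, with $0\le\omega<1$, is applied to all
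coordinates. Hence, with $\one=(1,\dots,1)$,
\begin{equation}\label{threshold}
\lfloor y+\omega\one\rfloor\in S\qquad(y\in\overline S,\ 0\le\omega<1).
\end{equation}

We define $\aL(n,m)$ in the same way as $\alpha^*(n,m)$, with \Lnat-convex
summands. Both are nondecreasing in $n$ and $m$, since we may append a zero
coordinate or a summand $\{0\}$.

\subsection{Sums of independent random variables}

For $0<p<1$ and $0\le s\le1$ let
$H(s\|p)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p}$, with $0\ln0=0$. In the region
$p\le s$, this function increases with $s$ and decreases with $p$. Define
\begin{equation}\label{psidef}
\psi(c)=\sup\{s-p\mid 0<p<1,\ p\le s\le1,\ H(s\|p)\le c\}\qquad(c\ge0).
\end{equation}
The function $\psi$ is nondecreasing. Since $H(s\|p)$ is convex in $s$ and
vanishes at $s=p$,
\begin{equation}\label{psiscale}
\psi(ac)\ge a\psi(c)\qquad(0\le a\le1).
\end{equation}
For $0\le c\le1/2$ we have
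\begin{equation}\label{half}
H\Bigl(\tfrac12+\sqrt{c/2}\,\Big\|\,\tfrac12\Bigr)
=\sum_{l\ge1}\frac{(2c)^l}{2l(2l-1)}\le c+(4\ln2-2)c^2\le c+c^2 ,
\end{equation}
so that $\sqrt{c/2}\le\psi(c+c^2)\le(1+c)\psi(c)$. Together with Pinsker's
inequality $H(s\|p)\ge2(s-p)^2$, this gives
\begin{equation}\label{psisize}
\tfrac13\min(1,\sqrt c)\le\psi(c)\le\min(1,\sqrt{c/2})\qquad(c\ge0),
\end{equation}
and $\psi(c)\sim\sqrt{c/2}$ as $c\to0$. The choice $s=1$ shows that
$\psi(c)\ge1-e^{-c}$.

Let $Z$ be a sum of $k$ independent $\{0,1\}$-valued random variables, with
$\E Z=kp$ and $0<p<1$. Hoeffding \cite{Hoe63} proved that
$\Pr(Z\ge ks)\le e^{-kH(s\|p)}$ for $p\le s\le1$. Applying this to $Z$ and $k-Z$
gives
\begin{equation}\label{hoeffding}
\Pr\bigl(|Z-\E Z|>k\psi(c)\bigr)\le2e^{-kc},
\end{equation}
which is trivially true for $p\in\{0,1\}$ as well. We also use Hoeffding's
lemma: $\E e^{\lambda X}\le e^{\lambda^2/8}$ if $\E X=0$ and $X$ takes values in
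an interval of length one. If $Z$ is binomial, the standard estimate of binomial
coefficients \cite[Chapter 10, Lemma 7]{MS77} gives
\begin{equation}\label{binlower}
\Pr(Z=l)\ge e^{-kH(l/k\|p)}/\sqrt{2k}\qquad(l=0,1,\dots,k).
\end{equation}
Finally, we need the following inequality \cite[Theorem 1]{Fei06}.

\begin{theorem}[Feige]\label{THfeige}
If $R$ is a finite sum of independent nonnegative random variables, each with
mean at most $\mu$, then $\Pr(R\le\E R+\mu)\ge1/13$.
\end{theorem}

\section{Results}\label{SCresult}

Our first theorem replaces the factor $1-1/n$ in Theorem~\ref{THmt}.

\begin{theorem}\label{THexact}
Let $W$ be the Minkowski sum of $m$ integrally convex subsets of $\ZZ^n$, and
let $q\ge2$ be a real number with $q^k\ge n$ and $e^q\ge kq$. Every
$x\in\overline W$ satisfies
\[
\dist(x,W)\le(1-1/q)k .
\]
The inequality is strict if $q>2$ and $q^k>n$.
\end{theorem}

The choice $q=n$ gives Theorem~\ref{THmt}. If $n\ge3$ and $m\ge2$, some smaller
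$q$ is admissible, so $\alpha(n,m)$ is never optimal in these cases. The
condition $e^q\ge kq$ holds whenever $q\ge2\ln k$. The next example attains the
new bound.

\begin{example}\label{EXgrid}
Let $q\ge2$ be an integer and $n=q^m$. Index the coordinates by
$a\in\{1,\dots,q\}^m$. Let $v^{i,b}$ be the characteristic vector of
$\{a\mid a_i=b\}$, and let $S_i=\{v^{i,1},\dots,v^{i,q}\}$. The barycenters of
the $S_i$ add up to $x=(m/q)\one$. Any point $z=\sum_iv^{i,b_i}$ of
$W=\sum_iS_i$ has $z_a=m$ at $a=(b_1,\dots,b_m)$. Hence
$\dist(x,W)\ge(1-1/q)m$.
\end{example}

\begin{corollary}\label{COexact}
{\rm(1)} If $q\ge2$ is an integer and $e^q\ge mq$, then
$\alpha^*(q^m,m)=(1-1/q)m$.

\noindent{\rm(2)} For fixed $m$ and $n\to\infty$, we have
$\alpha^*(n,m)=(1-n^{-1/m})m+O(n^{-2/m})$.

\noindent{\rm(3)} Let $n,m\ge3$. The bound $k-1$ of Theorem~\ref{THmt} is
attained by some $W$ and some integral $x\in\overline W$ if and only if
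$n\ge m^m$.
\end{corollary}

\begin{proof}
For (1) and (2), use Theorem~\ref{THexact} with $q=n^{1/m}$ and
Example~\ref{EXgrid} with $q=\lfloor n^{1/m}\rfloor$. For (3), if $n\ge m^m$,
use Example~\ref{EXgrid} with $q=m$, where $x=\one$, and append zero
coordinates. If $n<m^m$, then $n<k^k$, and Theorem~\ref{THexact} with $q=k$
gives $\dist(x,W)<k-1$.
\end{proof}

The table compares some exact values with the bounds of \cite{MT}, which are
rounded.
\[
\begin{array}{c|ccccc}
(n,m)&(4,2)&(9,2)&(8,3)&(27,3)&(729,6)\\ \hline
\alpha&1.50&1.78&2.63&2.89&5.99\\
\beta&1.41&2.12&2.45&4.50&33.07\\
\alpha^*&1&4/3&3/2&2&4
\end{array}
\]

To treat all pairs $(n,m)$, we define
\begin{equation}\label{gammadef}
\Lambda=L+8+2\ln(L+8),\qquad\gamma(n,m)=k\,\psi(\Lambda/k).
\end{equation}
By \eqref{psisize}, and since $e^{-L}\Lambda$ decreases with $L$, we have
$\gamma(n,m)\le k$ and
\[
\gamma(n,m)\le\sqrt{k\Lambda/2}<\tfrac52\sqrt n .
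\]

\begin{theorem}\label{THupper}
Let $W$ be the Minkowski sum of $m$ integrally convex subsets of $\ZZ^n$, and
let $x\in\overline W$.

\noindent{\rm(1)} There exists $z\in W$ with $\|x-z\|_\infty\le\gamma(n,m)$.

\noindent{\rm(2)} The point $x$ is a convex combination of points $z\in W$ with
$\|x-z\|_\infty\le\min(k,\gamma(n,m)+1)$.
\end{theorem}

Part (2) says that $W$ satisfies the defining property \eqref{ic} of integral
convexity with an enlarged neighborhood. Thus $x$ can be rounded within this
distance without decreasing any prescribed linear objective. Both parts are
asymptotically best possible.

\begin{theorem}\label{THsharp}
For $L\ge2$, each of $\alpha^*(n,m)$, $\gamma(n,m)$, and
$\min(k,\gamma(n,m)+1)$ is equal to
\[
\Bigl(1+O\Bigl(\frac{\ln L}{L}\Bigr)\Bigr)\,m\,\psi(L/m),
\]
with an absolute implied constant. Moreover, $\gamma(n,m)/\alpha^*(n,m)$ is
bounded by an absolute constant for all $n,m\ge1$.
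\end{theorem}

Thus, as $n/m\to\infty$, we have $\alpha^*\sim\sqrt{mL/2}$ if $L/m\to0$,
$\alpha^*\sim\psi(c)m$ if $L/m\to c\in(0,\infty)$, and $\alpha^*\sim m$ if
$L/m\to\infty$.

For \Lnat-convex sets the relevant distribution is the uniform one on
$[-1/2,1/2]$. Its Cram\'er transform
\[
J(t)=\sup_{\lambda>0}\Bigl(\lambda t-\ln\frac{\sinh(\lambda/2)}{\lambda/2}\Bigr)
\]
is an increasing bijection from $[0,1/2)$ onto $[0,\infty)$. Let $\pL$ be its
inverse. Then $\pL(c)\sim\sqrt{c/6}$ as $c\to0$, and $\pL(c)\to1/2$ as
$c\to\infty$.

\begin{theorem}\label{THlnat}
For all $n,m\ge1$ we have
$\aL(n,m)\le\min\bigl(k/2,\ \sqrt{k\Lambda/6}+\sqrt k\bigr)$. As
$n/m\to\infty$, we have, uniformly in $m$,
\[
\aL(n,m)=(1+o(1))\,m\,\pL(L/m).
\]
\end{theorem}

In the range $1\ll L\ll m$, therefore, $m$ \Lnat-convex summands produce the
same worst-case error as $m/3$ integrally convex summands. Pairing the summands
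as in \cite{MT} reduces their number only to $\lceil m/2\rceil$.

\begin{remark}\label{RMcompare}
The closest earlier results outside discrete convex analysis are the following.
\begin{itemize}
\item If each summand consists of two points of $\{0,1\}^n$ and $x$ is the sum
of the midpoints, then $\dist(x,W)$ is half the discrepancy of an $n\times m$
matrix with entries in $\{0,\pm1\}$. For $m\le n$, Spencer \cite{Spe85} bounded
this discrepancy by $O(\sqrt{m\ln(2n/m)})$. Reis and Song \cite{RS26} obtained
$\sqrt{3m\operatorname{arsinh}(10n/m)}+4$, half of which has leading term
$\sqrt{3mL/4}$. This special case does not determine $\alpha^*$. For example,
its distance never exceeds $m/2$, whereas $\psi(c)>1/2$ for $c>\ln2$.

\item Bansal, Dadush, Garg, and Lovett \cite{BDGL19} and Ambrus and Bozzai
\cite{AB} treat summands with more than two points. Theorem 2.3 and
Proposition 4.1 of \cite{AB} give $\alpha^*=O(\sqrt n)$. These methods lose
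constant factors. We make no claim of novelty for the order of magnitude of
$\gamma$. Our contribution is the exact values and the optimal leading terms for
arbitrary summands and arbitrary $x$.

\item For $m=2$, Example~\ref{EXgrid} is the partition of a square into $q^2$
equal squares. Corollary~\ref{COexact}(1) is then a counterpart of the
optimality of this partition in the problem of covering a square by rectangles
of small perimeter, studied by Alon and Kleitman \cite{AK86}.
\end{itemize}
\end{remark}

\section{Proofs}\label{SCproof}

\subsection{Proofs of Theorems \ref{THexact} and \ref{THupper}}

We begin with the reduction to unit cubes used in \cite{MT}. By
Theorem~\ref{THsf}, after renumbering the summands,
\begin{equation}\label{decomp}
x=y^1+\dots+y^k+z^0,\qquad y^i\in\overline{S_i},\qquad z^0\in\sum_{i>k}S_i .
\end{equation}
Let $T_i=S_i\cap{\rm N}(y^i)$. Then $y^i\in\overline{T_i}$ by \eqref{ic}. After
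translations we may assume that $z^0=0$, $T_i\subseteq\{0,1\}^n$, and
$T_1+\dots+T_k\subseteq W$. As in Cassels' proof of the Shapley--Folkman--Starr
theorem \cite{Cas75}, take independent random vectors $X^i\in T_i$ with
$\E X^i=y^i$. Their sum lies in $W$ and has mean $x$.

Theorem~\ref{THexact} follows by applying the next lemma to each of the $n$
coordinates of $\sum_iX^i$ and taking a union bound.

\begin{lemma}\label{LMtail}
Let $q\ge2$, $e^q\ge kq$, and $t=(1-1/q)k$. Let $Z$ be a sum of $k$ independent
$\{0,1\}$-valued random variables, and let $\mu=\E Z$. Then
$\Pr(|Z-\mu|>t)<q^{-k}$. If $q>2$, then also $\Pr(|Z-\mu|\ge t)\le q^{-k}$.
\end{lemma}

\begin{proof}
Replacing $Z$ by $k-Z$ if necessary, assume $\mu\le k/2$. Then $\mu-Z>t$ is
impossible, and so is $\mu-Z\ge t$ when $q>2$. It remains to consider the upper
tail.

Let $d\ge0$ be an integer with $k-d\ge\mu+t$, and put $u=dq/k$. Then
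$0\le\mu/k\le(1-u)/q$. The inequality $-\ln(1-u)\ge u/(1-u/2)$ and the relation
$k-d=k(1-u/q)\ge k(1-u/2)$ give $(1-u)^{k-d}\le e^{-ku}=e^{-qd}$. By a union
bound, $\Pr(Z\ge k-d)$ is at most the elementary symmetric polynomial of degree
$k-d$ in the $k$ success probabilities. Maclaurin's inequality therefore yields
\[
\Pr(Z\ge k-d)\le\binom kd\Bigl(\frac\mu k\Bigr)^{k-d}
\le k^d\Bigl(\frac{1-u}q\Bigr)^{k-d}
\le q^{-k}(kqe^{-q})^d\le q^{-k}.
\]
The second inequality is strict if $k-d>\mu+t$. The two assertions follow by
taking the largest $d\ge0$ with $k-d>\mu+t$, respectively $k-d\ge\mu+t$. If
there is no such $d$, the event in question is empty.
\end{proof}

When $k$ is large compared with $L$, the union bound for the vectors $X^i$ is
too weak, because it involves $\ln n$ in place of $\ln(n/k)$. The following
lemma, proved in Section~\ref{SCround}, replaces the $X^i$ by better random
vectors.

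\begin{lemma}\label{LMround}
Let $k\le n$, $0<\sigma\le1/2$, and $A\ge2$ satisfy
\begin{equation}\label{Acond}
A\ge5+\ln\frac{nA^2}{2\sigma^2k}.
\end{equation}
For $i=1,\dots,k$, let $T_i$ be a subset of a translate of $[0,1]^n$, and let
$X^i\in T_i$ be a random vector with $\E X^i=0$ and
$\E e^{\lambda X^i_j}\le e^{\sigma^2\lambda^2/2}$ for all $j$ and all
$\lambda\in\RR$. Then, for every $g\in\RR^n$, there are independent random
vectors $Y^i\in T_i$ whose sum $Y$ satisfies
\[
\E\langle g,Y\rangle=0,\qquad
\Pr\bigl(\|Y\|_\infty>\sigma\sqrt{2kA}\bigr)<\frac1{13}.
\]
\end{lemma}

We now prove Theorem~\ref{THupper}, writing $\gamma=\gamma(n,m)$. Since
$\Lambda\le1.52(L+8)$ and $1.52^2<e$, we have
\begin{equation}\label{Lambdaineq}
\ln(n\Lambda^2/k)\le\Lambda-7 .
\end{equation}
Fix $g\in\RR^n$. We claim that there are independent $Y^i\in T_i$ whose sum $Y$
satisfies
\begin{equation}\label{goodY}
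\E\langle g,Y\rangle=\langle g,x\rangle,\qquad
\Pr(\|Y-x\|_\infty>\gamma)<\frac1{13}.
\end{equation}
If $k\le\Lambda^2$, take $Y^i=X^i$. By \eqref{hoeffding} and
\eqref{Lambdaineq}, the probability in \eqref{goodY} is at most
$2ne^{-\Lambda}\le2e^{-7}$.

If $k>\Lambda^2$, apply Lemma~\ref{LMround} to $X^i-y^i\in T_i-y^i$ with
$\sigma=1/2$ and $A=\Lambda-1$. Its hypotheses follow from Hoeffding's lemma and
\eqref{Lambdaineq}. The number $c=A/k$ satisfies $c\le1/2$ and
$c+c^2\le\Lambda/k$. Hence \eqref{half} gives
$\sigma\sqrt{2kA}=k\sqrt{c/2}\le\gamma$. This proves \eqref{goodY}, and with it
part (1).

For part (2), let $v^i$ maximize $\langle g,\cdot\rangle$ over $T_i$, and put
$R_i=\langle g,v^i-Y^i\rangle\ge0$. We may assume that $R_1$ has the largest
mean. By Theorem~\ref{THfeige}, the inequality
$\sum_{i\ge2}R_i\le\sum_{i\ge1}\E R_i$ holds with probability at least $1/13$.
Choose an outcome for which it holds and $\|Y-x\|_\infty\le\gamma$. The point
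$z=v^1+\sum_{i\ge2}Y^i$ belongs to $W$, and
\[
\langle g,z\rangle=\sum_{i\ge1}\langle g,v^i\rangle-\sum_{i\ge2}R_i
\ge\sum_{i\ge1}\bigl(\langle g,v^i\rangle-\E R_i\bigr)=\langle g,x\rangle .
\]
We have $\|z-x\|_\infty\le\gamma+1$, and also $\|z-x\|_\infty\le k$ because
$x,z\in[0,k]^n$. As $g$ is arbitrary, no hyperplane strictly separates $x$ from
the finite set $\{z\in W\mid\|z-x\|_\infty\le\min(k,\gamma+1)\}$. This proves
part (2).

\subsection{Proof of Lemma \ref{LMround}}\label{SCround}

Several ingredients of the proof come from discrepancy theory. These are the
freezing of tight constraints \cite{LM15}, exponential weights \cite{LRR17},
second-order estimates of a potential \cite{BLV22,PV23}, the comparison of a
matrix with its diagonal \cite{BG17}, and a dimension count at a minimizer of
the potential \cite{RS26}. Here the potential is a sum of fractional powers of
moment generating functions. This choice makes the count independent of the
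sizes of the sets $T_i$, and it costs little when the exponent is close to one.

Append the coordinates $v_{n+j}=-v_j$ $(j=1,\dots,n)$ to each point $v$, so that
it suffices to bound $2n$ coordinates from above. Put
\begin{gather*}
\theta=1-\frac1A,\qquad\lambda_0=\sqrt{\frac{2A}{\sigma^2k}},\qquad
D_0=\frac{8(1-\theta)}{\theta\lambda_0^2}=\frac{4\sigma^2k}{A(A-1)},\\
t_0=\frac A{\lambda_0}+\frac{\ln(2n/D_0)}{\theta\lambda_0}.
\end{gather*}
Condition \eqref{Acond} gives $\ln(2n/D_0)+4\le A-1=\theta A$. Hence
\begin{equation}\label{target}
t_0+\frac4{\theta\lambda_0}\le\frac{2A}{\lambda_0}=\sigma\sqrt{2kA}.
\end{equation}
The only data of $X^i$ that we use are its mean and the numbers
$\E e^{\lambda_0X^i_j}$. By Carath\'eodory's theorem, some finitely supported
distribution on $T_i$ has the same data. We may therefore assume that each $T_i$
is finite.

Let $\pi=(\pi_1,\dots,\pi_k)$, where $\pi_i$ is a probability distribution on
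$T_i$. For $\lambda>0$, $t\in\RR$, and $j=1,\dots,2n$, define
\[
u_j(\lambda)=\frac1\lambda\sum_{i=1}^k\ln\sum_{v\in T_i}\pi_i(v)e^{\lambda v_j},
\qquad w_j=\exp\bigl(\theta\lambda(u_j(\lambda)-t)\bigr).
\]
We call $\pi$ \emph{$(\lambda,t,D)$-feasible} if
\begin{equation}\label{feasible}
\sum_i\sum_{v\in T_i}\pi_i(v)\langle g,v\rangle=0,\qquad
\max_jw_j\le1,\qquad\sum_jw_j\le D .
\end{equation}
For the distributions of the $X^i$ we have
$u_j(\lambda_0)\le k\sigma^2\lambda_0/2=A/\lambda_0$. With $\lambda=\lambda_0$
and $t=t_0$ this gives $w_j\le D_0/(2n)\le1$, so these distributions are
$(\lambda_0,t_0,D_0)$-feasible. Let $r(\pi)$ denote the number of $\pi_i$ that
are not point masses.

\medskip
\noindent\textbf{Claim 1.} If a $(\lambda,t,D)$-feasible $\pi$ exists, then
there is one with $r(\pi)\le(D+1)/(1-\theta)$.

\begin{proof}
Let $\pi$ minimize $\Phi=\sum_jw_j$ over the compact set defined by
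\eqref{feasible}. Let $I$ be the set of the $r=r(\pi)$ indices for which $\pi_i$
is not a point mass. For each $i\in I$ choose two distinct points in the support
of $\pi_i$, and move mass $\xi_i$ from one to the other. This is possible for
all sufficiently small $\xi\in\RR^I$, and it changes $w_j$ into
\[
w_j\prod_{i\in I}(1+b_{ji}\xi_i)^\theta
\]
for certain numbers $b_{ji}$. Since the two points differ in some coordinate,
for each $i\in I$ some $b_{ji}$ is nonzero.

Let $V$ be the subspace of those $\xi$ that preserve the equation in
\eqref{feasible} and satisfy $\sum_ib_{ji}\xi_i=0$ for every $j$ with $w_j=1$.
There are at most $D$ such $j$, so $\dim V\ge r-D-1$. A small $\xi\in V$
preserves all the constraints $w_j\le1$, because
$\prod_i(1+b_{ji}\xi_i)\le\exp(\sum_ib_{ji}\xi_i)$. By minimality it cannot
decrease $\Phi$. Thus the second derivative of $\Phi$ in any direction
$\xi\in V$ is nonnegative:
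\[
\sum_jw_j\Bigl[\theta^2\Bigl(\sum_ib_{ji}\xi_i\Bigr)^2
-\theta\sum_ib_{ji}^2\xi_i^2\Bigr]\ge0 .
\]
Let $M_{il}=\sum_jw_jb_{ji}b_{jl}$ for $i,l\in I$. The matrix $M$ is positive
semidefinite with positive diagonal, and we have shown that
$\xi^\top M\xi\ge\theta^{-1}\sum_iM_{ii}\xi_i^2$ on $V$. Hence the positive
semidefinite matrix $(M_{il}/\sqrt{M_{ii}M_{ll}})$ has at least $\dim V$
eigenvalues that are at least $1/\theta$. Its trace is $r$. It follows that
$r-D-1\le\theta r$.
\end{proof}

\noindent\textbf{Claim 2.} If $\pi$ is $(\lambda,t,D)$-feasible and $\rho>1$,
then $\pi$ is $(\rho\lambda,t',D/\rho^2)$-feasible for
\[
t'=t+\frac{r(\pi)(\rho-1)\lambda}8+\frac{2\ln\rho}{\theta\rho\lambda}.
\]

\begin{proof}
Fix $i$ and $j$, and let $f(\lambda)=\ln\sum_v\pi_i(v)e^{\lambda v_j}$. Then
$f''$ is the variance of a random variable with values in an interval of length
one, so $f''\le1/4$. Therefore
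\[
\frac{d}{d\lambda}\frac{f(\lambda)}\lambda
=\frac1{\lambda^2}\int_0^\lambda sf''(s)\,ds\le\frac18 .
\]
This derivative is zero if $\pi_i$ is a point mass. Thus
$u_j(\rho\lambda)\le u_j(\lambda)+r(\pi)(\rho-1)\lambda/8$. The new weights are
consequently at most $\rho^{-2}w_j^\rho\le\rho^{-2}w_j$.
\end{proof}

We next find a $(\lambda_*,t_*,1)$-feasible $\pi$ with
\begin{equation}\label{final}
t_*+\frac{2.6}{\lambda_*}\le t_0+\frac4{\theta\lambda_0}.
\end{equation}
If $D_0\le1$, take $\lambda_*=\lambda_0$ and $t_*=t_0$. Otherwise choose an
integer $h\ge1$ with $\rho=D_0^{1/(2h)}\le1.4$, and apply Claims 1 and 2
alternately, $h$ times each. We reach $\lambda_*=\rho^h\lambda_0$ and $D=1$, with
\begin{align*}
t_*-t_0
&\le\sum_{s=0}^{h-1}\left[
\frac{(D_0\rho^{-2s}+1)(\rho-1)\rho^s\lambda_0}{8(1-\theta)}
+\frac{2\ln\rho}{\theta\rho^{s+1}\lambda_0}\right]\\
&=\frac{\lambda_0\bigl(\rho(D_0-\sqrt{D_0})+\sqrt{D_0}-1\bigr)}{8(1-\theta)}
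+\frac{2\ln\rho}{\rho-1}\cdot\frac{1-\rho^{-h}}{\theta\lambda_0}\\
&\le\frac{\rho+2(1-\rho^{-h})}{\theta\lambda_0}.
\end{align*}
The last step uses $\lambda_0D_0/(8(1-\theta))=1/(\theta\lambda_0)$. Adding
$2.6/\lambda_*\le2.6\rho^{-h}/(\theta\lambda_0)$ gives \eqref{final}.

Finally, draw the $Y^i$ independently from the distributions $\pi_i$. By
Markov's inequality,
\[
\Pr\bigl(Y_j>t_*+2.6/\lambda_*\bigr)
\le e^{-2.6}e^{\lambda_*(u_j(\lambda_*)-t_*)}
=e^{-2.6}w_j^{1/\theta}\le e^{-2.6}w_j .
\]
The sum over all $j$ is at most $e^{-2.6}<1/13$. In view of \eqref{target},
\eqref{final}, and the equation in \eqref{feasible}, Lemma~\ref{LMround} is
proved.

\subsection{Proof of Theorem \ref{THsharp}}

The lower bound uses random sets, in the manner of the usual lower bounds for
discrepancy (see, e.g., \cite[Section 6]{RR22}).

\begin{lemma}\label{LMrandom}
Let $Q\ge2$ be an integer, let $p\in(0,1)$ be a multiple of $1/Q$, and let $Z$
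be binomial with parameters $k$ and $p$. If $\Pr(Z\ge kp+t)\ge(k/n)\ln Q$, then
$\alpha^*(n,k)\ge t$.
\end{lemma}

\begin{proof}
For $i\le k$ and $j\le n$, choose sets $B_{ij}\subseteq\{1,\dots,Q\}$ of size
$pQ$ uniformly and independently. Let $v^{i,b}\in\{0,1\}^n$ have $j$th
coordinate $1$ exactly when $b\in B_{ij}$, and let
$S_i=\{v^{i,1},\dots,v^{i,Q}\}$. Averaging over $b$ shows that $x=kp\one$ lies
in the convex hull of $\sum_iS_i$.

For fixed $(b_1,\dots,b_k)$, the coordinates of $\sum_iv^{i,b_i}$ are
independent copies of $Z$. Write $P=\Pr(Z\ge kp+t)$. The probability that some
point of $\sum_iS_i$ has all its coordinates below $kp+t$ is at most
$Q^k(1-P)^n<e^{k\ln Q-nP}\le1$. Hence, for some choice of the sets, there is no
such point.
\end{proof}

Let $L\ge2$, so that $k=m$. Put $\tau=k\psi(L/k)$ and $\varepsilon=(\ln L)/L$.
By Theorem~\ref{THupper} and \eqref{psiscale},
\begin{equation}\label{sandwich}
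\alpha^*\le\gamma\le\min(k,\gamma+1),\qquad
\tau\le\gamma\le(\Lambda/L)\tau=(1+O(\varepsilon))\tau .
\end{equation}

\emph{Case A: $k\le L/\ln L$.} The integer $q=\lfloor L\rfloor$ satisfies
$q^k\le e^L\le n$. Example~\ref{EXgrid} gives $\alpha^*\ge(1-1/q)k$. Together
with \eqref{sandwich}, this proves the first assertion of the theorem.

\emph{Case B: $k>L/\ln L$.} Put $d=\lceil\sqrt{k/L}\,\rceil$. By
\eqref{psisize} we have $\tau\ge\frac13\min(k,\sqrt{kL})$, and so
$1\le d=O(\varepsilon\tau)$. By \eqref{sandwich} it remains to show that
$\alpha^*\ge(1-O(\varepsilon))\tau$. For this we may assume that $L$ exceeds a
large absolute constant.

Let $L'=L-\ln L=(1-\varepsilon)L$. We first find an integer $Q$ with
$2\le Q\le L^2$, a multiple $p$ of $1/Q$, and a number $s$ such that
\begin{equation}\label{ps}
0<p<s\le1,\qquad kH(s\|p)\le L',\qquad k(s-p)\ge(1-O(\varepsilon))\tau .
\end{equation}
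If $k\le L^2$, take $Q=k$. By \eqref{psidef} and \eqref{psiscale} there are
$p_0$ and $s$ with $kH(s\|p_0)\le L'$ and $k(s-p_0)\ge(1-\varepsilon)\tau-1$.
Round $p_0$ up to a multiple $p$ of $1/k$. Then
$k(s-p)\ge(1-\varepsilon)\tau-2>0$ and $H(s\|p)\le H(s\|p_0)$.

If $k>L^2$, take $Q=2$, $p=1/2$, and $s=1/2+\sqrt{c/2}$ with $c=(L'-1)/k$. Then
$kH(s\|p)\le k(c+c^2)\le L'$ by \eqref{half}. The last condition in \eqref{ps}
holds because $\tau\le\sqrt{kL/2}$.

Let $Z$ be binomial with parameters $k$ and $p$. As $L$ is large, the $d$
integers in $(ks-d,ks]$ all exceed $kp$. By \eqref{binlower}, each has
probability at least $e^{-L'}/\sqrt{2k}$. Therefore
\[
\Pr(Z\ge ks-d)\ge\frac{e^{-L'}}{\sqrt{2L}}=\frac kn\sqrt{\frac L2}
\ge\frac kn\ln Q .
\]
Lemma~\ref{LMrandom} gives $\alpha^*\ge k(s-p)-d\ge(1-O(\varepsilon))\tau$, as
required.

\medskip
The first assertion bounds $\gamma/\alpha^*$ when $L$ exceeds an absolute
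constant. For the remaining values of $L$ we have $\gamma=O(\sqrt k)$, and we use
the example of Olson and Spencer \cite{OS78}. Let $r$ be a power of two with
$k/2<r\le k$, and let $a^1,\dots,a^r$ be the columns of a Hadamard matrix of
order $r$. Take $S_i=\{(\one+a^i)/2,(\one-a^i)/2\}$ and $x=(r/2)\one$. By
orthogonality, every $z\in\sum_iS_i$ has $\|z-x\|_2=r/2$. Hence
$\alpha^*(n,m)\ge\alpha^*(r,r)\ge\sqrt r/2\ge\sqrt{k/8}$. This completes the
proof of Theorem~\ref{THsharp}.

\subsection{Proof of Theorem \ref{THlnat}}

Decompose $x$ as in \eqref{decomp}. For $\omega_1,\dots,\omega_k\in[0,1)$, the
point $z=z^0+\sum_i\lfloor y^i+\omega_i\one\rfloor$ belongs to $W$ by
\eqref{threshold}. Write $\{t\}=t-\lfloor t\rfloor$, put $y^i_0=0$, and define
\[
X^i_j=\{y^i_j+\omega_i\}-\tfrac12,\qquad U_j=\sum_{i=1}^kX^i_j
\qquad(j=0,1,\dots,n).
\]
Then
\begin{equation}\label{Udiff}
z_j-x_j=U_0-U_j\qquad(j=1,\dots,n).
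\end{equation}
Taking all $\omega_i=1/2$ gives $\aL\le k/2$. This also implies the second bound
when $n\le4$.

Let $n\ge5$. If $\omega_i$ is uniform on $[0,1)$, then each $X^i_j$ is uniform
on $[-1/2,1/2)$, and $\E e^{\lambda X^i_j}\le e^{\lambda^2/24}$. Apply
Lemma~\ref{LMround} in dimension $n+1$, with $T_i$ the range of $X^i$,
$\sigma^2=1/12$, $A=\Lambda$, and $g$ the $0$th unit vector. Condition
\eqref{Acond} follows from \eqref{Lambdaineq} and $6(n+1)/n<e^2$. We obtain new
independent distributions for the $\omega_i$, under which $\E U_0=0$, and
$\max_j|U_j|\le\sqrt{k\Lambda/6}$ with probability more than $12/13$. The
variance of $U_0$ is at most $k/4$, so $|U_0|\le\sqrt k$ with probability at
least $3/4$. Now \eqref{Udiff} gives $\aL\le\sqrt{k\Lambda/6}+\sqrt k$.

For the asymptotic formula it suffices, by passing to subsequences, to consider
sequences with $L\to\infty$ and $L/k\to c\in[0,\infty]$. Here $k=m$, and
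$k\to\infty$ if $c<\infty$.

\emph{Upper bound.} The two bounds just proved settle the cases $c=\infty$ and
$c=0$. Let $0<c<\infty$, so that $\ln n=(c+o(1))k$. Fix $s\in(\pL(c),1/2)$ and
take the $\omega_i$ independent and uniform. Chernoff's bound gives
\[
\Pr\Bigl(\max_{j\ge1}|U_j|\ge ks\Bigr)\le2ne^{-kJ(s)}\to0 .
\]
Again $|U_0|\le\sqrt k$ with probability at least $3/4$. Thus eventually
$\aL\le ks+\sqrt k$, and we let $s$ decrease to $\pL(c)$.

\emph{Lower bound.} Fix an integer $Q\ge2$ and let $G=\{0,1/Q,\dots,(Q-1)/Q\}$.
Choose $y^1,\dots,y^k\in G^n$ uniformly and independently, and put
\[
S_i=\{\lfloor y^i+\omega\one\rfloor\mid\omega\in G\},\qquad x=\sum_iy^i .
\]
Each $S_i$ is a chain in $\{0,1\}^n$, and hence is \Lnat-convex. Averaging over
$\omega\in G$ shows that $y^i\in\overline{S_i}$.

Let $V$ be a sum of $k$ independent variables, each uniform on $G-(Q-1)/(2Q)$.
For fixed $(\omega_1,\dots,\omega_k)\in G^k$, identity \eqref{Udiff} has the
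form $z_j-x_j=a-V_j$, where $a$ is not random and the $V_j$ are independent
copies of $V$. Since $V$ is symmetric, $\Pr(|z_j-x_j|\ge t)\ge\Pr(V\ge t)$. The
union bound over $G^k$, as in Lemma~\ref{LMrandom}, shows that $\aL\ge t$
whenever
\begin{equation}\label{Lcond}
\Pr(V\ge t)\ge e^{-L}\ln Q .
\end{equation}
Condition \eqref{Lcond} eventually holds for the following values of $t$.
\begin{itemize}
\item If $c=\infty$, take $t=(1-1/Q)k/2$. Then $\Pr(V\ge t)=Q^{-k}=e^{-o(L)}$.

\item If $0<c<\infty$, fix $s\in(0,\pL(c))$ and take $t=k(s-1/(2Q))$. The
variable $V$ can be coupled to within $k/(2Q)$ of a sum of $k$ independent
uniform variables on $[-1/2,1/2]$. Cram\'er's theorem
\cite[Theorem 2.2.3]{DZ98} then gives $\Pr(V\ge t)\ge e^{-k(J(s)+o(1))}$, where
$J(s)<c$.

\item If $c=0$, let $v=(1-Q^{-2})/12$ be the variance of a summand of $V$. Fix
$\eta\in(0,1)$ and take $t=\sqrt{2\eta vkL}$. The moderate deviation principle
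\cite[Theorem 3.7.1]{DZ98} gives $\Pr(V\ge t)=e^{-(\eta+o(1))L}$.
\end{itemize}
Letting $Q\to\infty$, $s\to\pL(c)$, and $\eta\to1$, we obtain
$\liminf\aL/(k\pL(L/k))\ge1$ in all three cases. This completes the proof of
Theorem~\ref{THlnat}.

\end{document}
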